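# Same Trajectories, Different Solutions: The Minimax Bias of Constant Step-Size SGD under Any Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant step-size SGD can be debiased by running it at several step sizes and combining the results. A recent paper states that, under random reshuffling, two step sizes give a cubic bias. We determine what $m$ step sizes can achieve for single-sample SGD, run from a common starting point without injected noise. For any small $\gamma_1<\dots<\gamma_m$, we construct two smooth finite sums on $\mathbb R^3$, with strongly convex averages, whose minimizers are $\Omega(\gamma_1\cdots\gamma_m)$ apart. Yet SGD produces *exactly the same iterates* on both, at each of these step sizes and for every sequence of sample indices. Hence no data order and no post-processing, linear or not, has a smaller worst-case bias. For operators of Hölder smoothness $s\ge1$ and step sizes of order $\gamma$, the bound is $\gamma^{\min\{m,s\}}$. We prove that reshuffling with Richardson–Romberg extrapolation attains it on quasi-strongly monotone variational inequalities, with constants that may depend on the dataset size and the dimension. In particular, the stated cubic rate is false: it requires three step sizes and $s\ge3$. For extrapolation with fixed weights, the Gaussian smoothing used in that paper does not lift the barrier.

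## 1 Introduction

Finite-sum variational inequality problems (VIPs) include empirical risk minimization, saddle-point problems and smooth games. They are commonly solved by SGD with a constant step size $\gamma$. The iterates then settle near the solution $x^*$ without converging to it. The remaining error of an output sequence $(\hat x_K)$ is measured by

$$\mathrm{bias}=\limsup_{K\to\infty}\|\mathbb E\hat x_K-x^*\|,\qquad \mathrm{MSE}=\limsup_{K\to\infty}\mathbb E\|\hat x_K-x^*\|^2 .$$

Two kinds of remedy leave the SGD update itself unchanged.

▶ One can change the *order of the data*. Random reshuffling ($\mathrm{RR}_1$) uses a fresh permutation in each epoch and lowers the MSE from $O(\gamma)$ to $O(\gamma^2)$ (Mishchenko et al., 2020). Other rules reverse permutations or select them from observed gradients (Rajput et al., 2022; Lu et al., 2022).

▶ One can *post-process several runs*. Richardson–Romberg extrapolation ($\mathrm{RR}_2$) combines $m$ step sizes to cancel $m-1$ terms in an expansion of the bias (Talay and Tubaro, 1990; Dieuleveut et al., 2020). A nonlinear rule could use much more information, since the trajectories reveal every gradient that was evaluated.

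Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026), henceforth EVV, combine the two. Their Theorem 4.6 states that, for Lipschitz components with a quasi-strongly monotone average, the output $2x^{[\gamma]}-x^{[2\gamma]}$ of two reshuffled runs has bias $O(\gamma^3)$ and MSE $O(\gamma^2)$. The data order would then supply one more power of $\gamma$ than two-level extrapolation normally gives. The survey of Emmanouilidis (2027, Table 1 and §7.4) records this as the best known rate, with no accompanying lower bound. This leads us to ask:

> *How small can the bias be with $m$ step sizes, if the data order and the post-processing are both arbitrary?* (★)

**Our contributions.** We answer (★) with matching bounds.

> **Main Result** *(informal; see Theorems 4.1 and 4.7).* Fix the dataset size $n\ge2$ and the dimension $d\ge3$. Consider quasi-strongly monotone finite sums with components of Hölder smoothness $s\ge1$. Allow any number of unperturbed SGD runs from a given point, each using one of $m$ small constant step sizes of order $\gamma$. Over all data orders and all estimators, the best worst-case errors are
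> $$\mathrm{bias}=\Theta\big(\gamma^{\min\{m,s\}}\big),\qquad \mathrm{MSE}=\Theta\big(\gamma^{2\min\{m,s\}}\big).$$

⋆ *A lower bound for every order and every estimator.* We build two minimization problems with different solutions and identical SGD trajectories. The bound holds at every finite time, with constants independent of $n$.

⋆ *A description of all bias curves.* For $s>1$, the stationary mean of $\mathrm{RR}_1$ is a $C^s$ function of $\gamma$, up to and including $\gamma=0$. Conversely, every small $C^s$ function vanishing at zero is a coordinate of the bias of some problem, simultaneously for all data orders.

⋆ *The limits of $\mathrm{RR}_2\oplus\mathrm{RR}_1$.* The algorithm of EVV has bias $\Theta(\gamma^2)$ on a scalar quadratic. Under their Lipschitz assumption, its bias need not even be $o(\gamma)$, so their MSE bound is sharp. Cubic bias does hold for three unperturbed runs when $s\ge3$.

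## 2 Problem setup and assumptions

**Variational inequalities.** We seek a zero $x^*$ of $F=\frac1n\sum_{i=1}^nF_i$, where $F_i:\mathbb R^d\to\mathbb R^d$. Minimization is the case $F_i=\nabla\varphi_i$.

**Blanket assumptions.** Write $s=r+\alpha\ge1$, with $r$ an integer and $\alpha\in(0,1]$. The $C^s$ norm of a function controls its derivatives of orders $0,\dots,r$ and the $\alpha$-Hölder seminorm $[\,\cdot\,]_\alpha$ of its $r$-th derivative. Thus $s=1$ means Lipschitz, and $s=3$ means Lipschitz second derivatives.

**Assumption 2.1 (Quasi-strong monotonicity).** We have $F(x^*)=0$ and $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$, where $\mu>0$.

**Assumption 2.2 (Smoothness of order $s$).** Each $F_i$ is $L$-Lipschitz and satisfies

$$\|F_i(x^*)\|\le L,\qquad \|D^jF_i\|_\infty\le L\ \ (1\le j\le r),\qquad [D^rF_i]_\alpha\le L .$$

We denote this class by $\mathcal F_s(\mu,L)$. The case $s=1$ is the setting of the main theorem of EVV. As in their work, individual components need not be monotone or convex.

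For step sizes $0<\gamma_1<\dots<\gamma_m$, define

$$\Pi_s=\begin{cases}\gamma_1\cdots\gamma_m,& m\le r,\\[2pt] \gamma_1\cdots\gamma_r\,\gamma_{r+1}^{\alpha},& m>r.\end{cases}$$

If every $\gamma_j$ is of order $\gamma$, then $\Pi_s$ is of order $\gamma^{\min\{m,s\}}$.

## 3 The algorithmic framework

A *run* starts at a given point $x_0$, fixes one $\gamma\in\{\gamma_1,\dots,\gamma_m\}$, and iterates

$$x_{t+1}=x_t-\gamma F_{i_t}(x_t).\tag{SGD}$$

A *scheme* performs any number of runs, of any length. It observes all iterates and all values $F_{i_t}(x_t)$. It may choose each index using a random seed and everything observed so far in all runs. Its outputs $\hat x_1,\hat x_2,\dots$ are arbitrary integrable functions of the observations and the seed.

This covers sampling with replacement, Markovian sampling, shared or independent reshuffling, and greedy orders. It also covers averaging and extrapolation with signed or data-dependent weights.

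Our upper bounds use one particular scheme. Let $x_K^{[\gamma]}$ be the iterate after $K$ epochs, each following a permutation of the data. With $N=\min\{m,r+1\}$, set

$$\hat x_K=\sum_{j=1}^Nw_j\,x_K^{[\gamma_j]},\qquad w_j=\prod_{l\le N,\ l\ne j}\frac{\gamma_l}{\gamma_l-\gamma_j}.\tag{1}$$

*On smoothing.* EVV also add Gaussian noise to the oracle. We call a run *smoothed* if its oracle values receive independent centered Gaussian perturbations with covariance $O(\gamma^2)$. The covariance may depend on the position within the epoch and may be zero. Runs are unperturbed unless we say otherwise.

## 4 Theoretical Guarantees

### 4.1 Lower bounds

**Theorem 4.1 (Identical trajectories).** For each $s\ge1$ there are constants $\mu_s,L_s,c_s,\gamma_0>0$ with the following property. Let $n\ge2$, $m\ge1$, $x_0\in\mathbb R^3$ and $0<\gamma_1<\dots<\gamma_m\le\gamma_0$. Then $\mathcal F_s(\mu_s,L_s)$ contains two minimization problems on $\mathbb R^3$, with $C^\infty$ components and $\mu_s$-strongly convex averages, such that:

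1. For every $j$ and every index sequence, (SGD) with step size $\gamma_j$ from $x_0$ has the same iterates on both problems. All component values and gradients agree at these iterates.
2. The minimizers $x^*,\tilde x^*$ lie within distance $1$ of $x_0$, and $\|x^*-\tilde x^*\|\ge2c_s\Pi_s$.

Consequently, for every scheme and every $K$, the mean of $\hat x_K$ is at distance at least $c_s\Pi_s$ from the solution on one of the two problems.

**Remark 1.** Suppose a scheme also observes $DF_i,\dots,D^lF_i$ at its iterates. Then the lower bound holds with each step size listed $l+1$ times in the definition of $\Pi_s$ (Appendix D.1).

The difficulty is that different data orders normally spread the iterates in all directions around $x^*$, which leaves little room to alter the problem unnoticed. We design a planar problem in which *all* data orders stay on a single curve determined by the step size. A smooth function $\Gamma$ reads the step size off the curve. The curves also share a point, so the initial transient reveals nothing further.

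**Lemma 4.2 (A problem that records the step size).** There are constants $\mu_0,\gamma_0\in(0,1)$, points $z_0,z^*\in\mathbb R^2$ with $\|z_0-z^*\|\le\frac12$, and functions $\Gamma,\zeta\in C_c^\infty(\mathbb R^2)$ with $\Gamma(z^*)=0$ and $\zeta(z^*)=1$, such that the following holds. For every $n\ge2$, one can choose $f_1,\dots,f_n$ from three fixed $C^\infty$ functions so that:

* **(a)** The average of the $f_i$ is $\mu_0$-strongly convex, with minimizer $z^*$. Each derivative of $f_i$ of order at least two is bounded.
* **(b)** For each $\gamma\in(0,\gamma_0]$ there are compact sets $M'_\gamma\subset M_\gamma$, with $z_0\in M_\gamma$, and every map $z\mapsto z-\gamma\nabla f_i(z)$ sends each set into itself. Every composition of at least $1/\gamma$ such maps sends $M_\gamma$ into $M'_\gamma$.
* **(c)** We have $\Gamma=\gamma$ on $M_\gamma\cap\operatorname{supp}\zeta$, and $\zeta=1$ on $M'_\gamma$.

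The same problem lets us prescribe the bias as a function of $\gamma$.

**Theorem 4.3 (Prescribed bias).** For each $s\ge1$ there are $\eta,\mu,L>0$ with the following property. Let $n\ge2$, and let $h:\mathbb R\to\mathbb R$ satisfy $h(0)=0$ and $\|h\|_{C^s}\le\eta$. Then there are a strongly monotone problem in $\mathcal F_s(\mu,L)$ on $\mathbb R^3$ and a starting point such that, for every $\gamma\in(0,\gamma_0]$ and every index sequence, the third coordinate of $x_t-x^*$ converges to $h(\gamma)$.

**Remark 2.** Take $h$ to be a small multiple of $\gamma^l$ near zero. It follows that no data order removes the $\gamma^l$ term of the bias on all smooth problems, for any $l\ge1$.

Gaussian noise moves the iterates off the curves, so smoothed runs need a separate argument. We give one for extrapolation with fixed weights.

**Proposition 4.4 (Smoothed runs).** Fix $s\ge1$, ratios $0<a_1<\dots<a_m$, and real weights with $\sum_jw_j=1$. There is a strongly monotone problem with $n=d=2$, satisfying Assumption 2.2, on which smoothed $\mathrm{RR}_1$ obeys

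$$\limsup_{\gamma\to0}\ \gamma^{-\min\{m,s\}}\ \mathrm{bias}\Big(\sum_jw_j\,x^{[a_j\gamma]}\Big)>0 .$$

### 4.2 Matching guarantees for $\mathrm{RR}_2\oplus\mathrm{RR}_1$

To match $\Pi_s$ for all small step sizes, including nearly equal ones, we control the derivatives of the bias in $\gamma$.

**Theorem 4.5 (Regularity of the bias).** Let $s>1$. There are $C,\bar\gamma>0$, depending only on $(n,d,s,\mu,L)$, such that the following holds on $\mathcal F_s(\mu,L)$. Draw the epoch permutations independently from any fixed law. For $\gamma\in(0,\bar\gamma]$, the epoch-level chain has a unique invariant law, and $\mathbb Ex_K^{[\gamma]}$ converges to its mean $b(\gamma)$ from every starting point. With $b(0)=x^*$,

$$\|b-x^*\|_{C^s[0,\bar\gamma]}\le C .$$

Uniqueness can fail at $s=1$. Thus the Gaussian perturbation cannot simply be dropped from the ergodic theorem of EVV.

**Proposition 4.6.** For every $n\ge2$, there is a problem on $\mathbb R^3$ satisfying Assumptions 2.1 and 2.2 with $s=1$ on which unperturbed $\mathrm{RR}_1$ has uncountably many mutually singular invariant laws, for every $\gamma\in(0,\gamma_0]$.

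We can now answer (★).

**Theorem 4.7 (Minimax bias and MSE).** Let $s\ge1$. There are $C,\bar\gamma>0$, depending only on $(n,d,s,\mu,L)$, such that the following holds for all $0<\gamma_1<\dots<\gamma_m\le\bar\gamma$. On $\mathcal F_s(\mu,L)$, the estimator (1) has bias at most $C\Pi_s$ under $\mathrm{RR}_1$, and MSE at most $C^2\Pi_s^2$ under any fixed cyclic order. If moreover $n\ge2$, $d\ge3$, $\mu\le\mu_s$ and $L\ge L_s$, then

$$c_s\Pi_s\ \le\ \inf_{\text{schemes}}\ \sup_{\mathcal F_s(\mu,L)}\mathrm{bias}\ \le\ \inf_{\text{schemes}}\ \sup_{\mathcal F_s(\mu,L)}\sqrt{\mathrm{MSE}}\ \le\ C\,\Pi_s .$$

**Remark 3.** For step sizes of order $\gamma$, a worst-case cubic bias is therefore attainable exactly when $m\ge3$ and $s\ge3$. One estimator that attains it is $3x^{[\gamma]}-3x^{[2\gamma]}+x^{[3\gamma]}$.

| Aspect | Cha et al. (2023), Theorem 4.1 | Theorem 4.1 here |
|---|---|---|
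| Runs | one | any number, with $m$ step sizes |
| Data order | any permutations | any index sequences |
| Output | nonnegative average of epoch iterates | any function of all iterates and gradients |
| Components | convex | convexity not imposed |
| Lower bound | objective gap $\Omega((nK)^{-2})$ after $K$ epochs | bias $\Omega(\Pi_s)$ at every time |

*Table 1: Comparison with the closest earlier lower bound.*

## 5 An exactly solvable example

The failure of the cubic rate can be checked by hand. Take $F_1(x)=x-1$ and $F_2(x)=2x+1$, so that $x^*=0$. This is Example 3.2 of Gürbüzbalaban et al. (2021). The two possible epochs are

$$x\mapsto(1-\gamma)(1-2\gamma)x-2\gamma^2,\qquad x\mapsto(1-\gamma)(1-2\gamma)x+\gamma^2 .$$

For small $\gamma$, the limiting mean under $\mathrm{RR}_1$ is therefore $b(\gamma)=-\gamma/(6-4\gamma)$, and

$$2b(\gamma)-b(2\gamma)=\frac{2\gamma^2}{(3-2\gamma)(3-4\gamma)} .$$

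Centered smoothing leaves these means unchanged because the updates are affine. Sharing permutations between the runs also leaves them unchanged. This contradicts the bias statements in Lemma 4.5 and Theorem 4.6 of EVV. In their proof, the coefficient of $\gamma$ is defined through the epoch map and its invariant law, both of which depend on $\gamma$. It is then treated as equal at $\gamma$ and $2\gamma$.

## 6 Conclusion

For unperturbed SGD with small constant step sizes, the best worst-case bias order is the smaller of the number of step sizes and the smoothness of the operators. Classical extrapolation of reshuffled runs reaches this order, and no other data order or estimator improves it. The sharp dependence of the constant on $n$, $d$ and $L/\mu$ remains open.

# Supplemental Material

## A Additional Related Literature

**Lower bounds for shuffling.** Safran and Shamir (2020), Rajput et al. (2022), Cha et al. (2023) and Liu (2026) bound the error of an iterate or an average of a single run. They track dependence on parameters such as $n$ and the condition number, which we do not. Their statements do not cover extrapolation, which uses several runs and negative weights.

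**Bias expansions.** Gürbüzbalaban et al. (2021) identify the leading bias of reshuffling and subtract an estimate of it. Li (2026) gives finite-time bounds for one run under Hölder Hessians. Shaw and Whalley (2025) gain accuracy by combining symmetric orders with momentum, which lies outside our model.

**Borrowed ideas.** Proving lower bounds through two indistinguishable instances is classical (Nemirovski and Yudin, 1983). Lemma 4.2 is motivated by scale-invariant networks with weight decay, where discrete steps leave a curved surface and settle at a distance set by the learning rate (van Laarhoven, 2017; Kunin et al., 2021). Here we make such a balance exact for all index sequences. The gluing in Lemma C.2 follows Ghomi (2002). Theorem 4.5 uses backward iteration (Diaconis and Freedman, 1999) and stationary moment equations (Dieuleveut et al., 2020; Huo et al., 2023).

**Limitations.** Theorem 4.1 does not cover restarts from new points, step sizes that vary within a run, random mini-batches, momentum, extragradient steps or variance reduction. For smoothed runs, we prove a lower bound only for fixed linear weights.

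## B Proof Roadmap

Appendix C proves Lemma 4.2. We prescribe the curves $M_\gamma$ and observe that their invariance is a first-order PDE for each component. We solve it near $M_0$ and then extend the solutions to the plane with a strongly convex average. Appendix D adds a third coordinate to obtain the lower bounds, and treats smoothed runs directly. Appendix E proves the upper bounds.

## C Construction of the Invariant Curves (Lemma 4.2)

### C.1 Preparatory lemmas

We use the method of characteristics in the following standard form (Evans, 2010, §3.2). Local solutions patch together because their characteristics determine them.

**Fact C.1.** Let $\mathcal H(z,\xi)$ be smooth on an open subset of $\mathbb R^2\times\mathbb R^2$, and let $S\subset\mathbb R^2$ be a smooth embedded curve. Let $g^0:S\to\mathbb R$ and $\xi^0:S\to\mathbb R^2$ be smooth, with the tangential component of $\xi^0$ equal to the tangential derivative of $g^0$. Suppose that, along $S$, we have $\mathcal H(z,\xi^0(z))=0$ and $\nabla_\xi\mathcal H(z,\xi^0(z))$ is transversal to $S$. Then $\mathcal H(z,\nabla g)=0$ has a smooth solution near $S$ with $g=g^0$ and $\nabla g=\xi^0$ on $S$. Any two such solutions agree near $S$.

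**Lemma C.2 (Strongly convex extension).** Let $g$ be smooth near a compact set $M\subset\mathbb R^2$, with $\nabla^2g\succ0$ on $M$. Suppose that

$$\Delta(z',z):=g(z')-g(z)-\langle\nabla g(z),z'-z\rangle>0\quad\text{for all distinct }z,z'\in M .$$

Then $g$ agrees near $M$ with a strongly convex $C^\infty$ function on $\mathbb R^2$, each of whose derivatives of order at least two is bounded.

*Proof.* Choose $\delta,c_0>0$ so that $\nabla^2g\succeq2c_0I$ within distance $2\delta$ of $M$. If $z,z'$ are within $\delta$ of $M$ and of each other, Taylor's formula gives $\Delta\ge c_0\|z'-z\|^2$. By compactness, $\Delta$ has a positive lower bound on pairs at distance at least $\delta$ in a small enough neighborhood of $M$. Hence there are $c>0$ and a compact neighborhood $V$ of $M$ with $\Delta\ge c\|z'-z\|^2$ on $V\times V$.

Define

$$\hat g(z')=\max_{z\in V}\big\{g(z)+\langle\nabla g(z),z'-z\rangle+c\|z'-z\|^2\big\}.$$

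Then $\hat g=g$ on $V$. Moreover, $\hat g-c\|\cdot\|^2$ is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. The mollification $\hat g_\rho$ at scale $\rho$ is therefore $2c$-strongly convex, with bounded derivatives of each order at least two.

Take a smooth cutoff $\psi$, supported in the interior of $V$ and equal to $1$ near $M$. As $\rho\to0$, the function $\psi\cdot(g-\hat g_\rho)$ tends to zero uniformly, together with its first two derivatives. For small $\rho$, the function $\hat g_\rho+\psi\cdot(g-\hat g_\rho)$ has all the required properties. ∎

### C.2 Assembling the construction

Write $z=(u,v)$. A small constant $\varepsilon\in(0,\frac12]$ will be fixed in Step 3.

**Step 1: the curves.** Put

$$\kappa(\gamma)=\frac{\log(1-2\gamma)}{\log(1-\gamma)}=2+\gamma+O(\gamma^2),\qquad W(u,\gamma)=u^{\kappa(\gamma)} .$$

The function $\kappa$ is analytic, with positive derivative, on an open interval $I$ around $0$. Define

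$$M_\gamma=\{(u,\varepsilon W(u,\gamma)):0.7\le u\le1\},\qquad M'_\gamma=M_\gamma\cap\{u\le0.96\}.$$

Every $M_\gamma$ contains $z_0=(1,\varepsilon)$. On the open set $U=\{(u,\varepsilon W(u,\gamma)):0<u<1,\ \gamma\in I\}$, the parameter $\gamma$ is the smooth function

$$\Gamma(u,v)=\kappa^{-1}\Big(\frac{\log(v/\varepsilon)}{\log u}\Big).$$

It vanishes on the parabola $S=\{(u,\varepsilon u^2):0<u<1\}$.

For $u>0$ and $u-\gamma p>0$, let

$$J(u,\gamma,p)=p\int_0^1W_u(u-\theta\gamma p,\gamma)\,d\theta .$$

This function is smooth and satisfies $\gamma J=W(u,\gamma)-W(u-\gamma p,\gamma)$. Consider the equation

$$g_v=\varepsilon J\big(u,\Gamma(u,v),g_u\big).\tag{2}$$

If (2) holds at a point with $v=\varepsilon W(u,\gamma)$, then

$$v-\gamma g_v=\varepsilon W(u-\gamma g_u,\gamma).\tag{3}$$

That is, a gradient step of size $\gamma$ stays on the graph of $\varepsilon W(\cdot,\gamma)$.

The quadratic $Q(u,v)=\frac12u^2+v^2$ solves (2), because $W((1-\gamma)u,\gamma)=(1-2\gamma)W(u,\gamma)$. For the same reason, it satisfies (3) at $z_0$.

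**Step 2: three solutions.** Choose two smooth functions, independently of $\varepsilon$:

* $q$, with $q'\ge1$, $q(0.8)=0$, and $q(u)=u$ for $u\ge0.9$;
* $a$, supported in $(0.75,0.95)$, with $a=1$ on $[0.8,0.9]$.

For $\sigma\in\{-1,0,1\}$, let $p_\sigma=q+\sigma a$. Prescribe on $S$ the data

$$\nabla g_\sigma=p_\sigma(u)\,(1,2\varepsilon u),\qquad g_\sigma=Q(z_0)-\int_u^1p_\sigma(w)(1+4\varepsilon^2w^2)\,dw .\tag{4}$$

These data have consistent tangential derivatives. They satisfy (2), since $J(u,0,p)=2up$. For $\mathcal H=\xi_2-\varepsilon J(u,\Gamma,\xi_1)$, we have $\nabla_\xi\mathcal H=(-2\varepsilon u,1)$ on $S$, which is normal to $S$. Fact C.1 gives a smooth solution $g_\sigma$ of (2) near $S$.

For $u>0.95$, the data (4) are those of $Q$. By uniqueness, $g_\sigma=Q$ near that part of $S$. We may therefore continue $g_\sigma$ by $Q$ for $u\ge0.97$, which makes it smooth on a neighborhood of the whole compact arc $M_0$. For all small $\gamma$, (3) then holds for $g_\sigma$ at every point of $M_\gamma$.

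**Step 3: convexity of the averages.** Drop the index $\sigma$ for a moment. Differentiating the gradient in (4) along $S$ gives

$$g_{uu}+2\varepsilon u\,g_{uv}=p',\qquad g_{uv}+2\varepsilon u\,g_{vv}=2\varepsilon(up)' .\tag{5}$$

On $S$ we also have

$$\Gamma_v=\frac1{\varepsilon u^2\log u},\qquad J_\gamma=p(2u\log u+u)-p^2,\qquad J_p=2u .$$

Differentiating (2) in $v$, and writing $\ell=-\log u$, we obtain

$$g_{vv}-2\varepsilon u\,g_{uv}=\beta,\qquad \beta:=\frac{2p}{u}+\frac{p(p-u)}{u^2\ell}.\tag{6}$$

The function $\beta$ does not depend on $\varepsilon$ and equals $2$ for $u\ge0.95$, so it extends continuously to $[0.7,1]$. Equations (5) and (6) give $(1+4\varepsilon^2u^2)g_{vv}=\beta+4\varepsilon^2u(up)'$. Substituting back into (5) yields

$$\nabla^2g_\sigma=\operatorname{diag}(p_\sigma',\beta_\sigma)+O(\varepsilon)\quad\text{uniformly on }M_0 .\tag{7}$$

Let $\bar g$ be either $\bar g_2=\frac12(g_{-1}+g_1)$ or $\bar g_3=\frac13(g_{-1}+g_0+g_1)$. The corresponding averages of $p_\sigma$ and $p_\sigma^2$ are $q$ and $q^2+\lambda a^2$, with $\lambda=1$ or $\lambda=\frac23$. Hence the average $\bar\beta$ satisfies

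$$u^2\ell\,\bar\beta=q^2-u(1-2\ell)\,q+\lambda a^2 .$$

On $[0.7,1)$ we have $0<\ell<\frac12$, so $0<u(1-2\ell)<1$. There are three cases.

* For $u<0.8$, we have $q<0$, so the right side is positive.
* For $0.8\le u\le0.9$, we have $a=1$, so the right side is at least $\frac23-\frac14$.
* For $u\ge0.9$, we have $q=u$, so $\bar\beta\ge2$.

Thus $\bar\beta>0$ on $[0.7,1]$. Since $q'\ge1$, (7) shows that $\nabla^2\bar g\succ0$ on $M_0$ for small $\varepsilon$.

Next let $G(u)=\bar g(u,\varepsilon u^2)$. Then $G'=q(1+4\varepsilon^2u^2)$ and $G''\ge1-O(\varepsilon^2)$. For $z=(u,\varepsilon u^2)$ and $z'=(w,\varepsilon w^2)$ in $M_0$, (4) gives

$$\langle\nabla\bar g(z),z'-z\rangle=G'(u)(w-u)+2\varepsilon^2u\,q(u)(w-u)^2 .$$

Therefore $\Delta(z',z)\ge(\frac12-O(\varepsilon^2))(w-u)^2$. Fix $\varepsilon$ so small that both $\bar g_2$ and $\bar g_3$ satisfy the hypotheses of Lemma C.2 on $M_0$.

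**Step 4: global components.** Let $\bar f_2,\bar f_3$ be the extensions from Lemma C.2, and let $\mu_0\in(0,1)$ be a strong convexity constant for both. Take a compactly supported smooth cutoff $\psi$ in the common domain of the $g_\sigma$, equal to $1$ near $M_0$. Define

$$f^{\pm}=\bar f_2\pm\tfrac12\psi\,(g_1-g_{-1}),\qquad f^{0}=3\bar f_3-2\bar f_2 .$$

Near $M_0$ these functions equal $g_{\pm1}$ and $g_0$.

For even $n$, take $n/2$ copies each of $f^+$ and $f^-$. Their average is $\bar f_2$. For odd $n$, take $(n-1)/2$ copies of each and one copy of $f^0$. The average is then $\frac{n-3}n\bar f_2+\frac3n\bar f_3$.

In both cases the average is $\mu_0$-strongly convex. By (4), its gradient vanishes at $z^*=(0.8,\,0.64\varepsilon)$. Also $\|z_0-z^*\|\le\frac12$ and $\Gamma(z^*)=0$. This proves (a).

**Step 5: invariance.** As $\gamma\to0$, the arcs $M_\gamma$ converge uniformly to $M_0$. For small $\gamma$, the components thus agree with the $g_\sigma$ near $M_\gamma$, and (3) keeps every step on the graph. It remains to control $u$.

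On $M_\gamma$ we have $\partial_ug_\sigma=p_\sigma(u)+O(\gamma)$. Moreover, $p_\sigma\le-0.05$ on $[0.7,0.75]$, and $p_\sigma=u$ on $[0.95,1]$. For small enough $\gamma_0$ and $\gamma\le\gamma_0$, every step therefore:

* changes $u$ by at most $0.01$;
* increases $u$ when $u\le0.75$;
* decreases $u$ by at least $\gamma/2$ when $u\ge0.95$.

Hence both $[0.7,1]$ and $[0.7,0.96]$ are invariant, and $u$ cannot stay above $0.96$ for $1/\gamma$ steps. This proves (b).

Finally, choose $\zeta\in C_c^\infty(U)$ equal to $1$ near $M'_0$. Decrease $\gamma_0$ so that $\zeta=1$ on every $M'_\gamma$. Multiply $\Gamma$ by a cutoff in $C_c^\infty(U)$ that equals $1$ on $\operatorname{supp}\zeta$, and extend it by zero. This proves (c). ∎

## D Proofs of the Lower Bounds

In D.1 and D.2 we write $x=(z,y)\in\mathbb R^2\times\mathbb R$ and use the objects of Lemma 4.2. Constants $C$ there depend only on $s$.

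### D.1 Proof of Theorem 4.1

By translation, assume $x_0=(z_0,0)$. Let $k=\min\{m,r\}$. Set $\tau=1$ if $m\le r$, and $\tau=\gamma_{r+1}$ otherwise. Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi(t)=0$ for $|t|\ge1$. Define

$$\Phi(t,t')=t'\chi(t')\,\chi(t)\prod_{j=1}^k\Big(\frac{\gamma_j}\tau-t\Big),\qquad P(z,y)=\eta\,\tau^{s+1}\zeta(z)\,\Phi\Big(\frac{\Gamma(z)}\tau,\frac y\tau\Big).$$

The two problems are

$$\varphi_i(z,y)=f_i(z)+\tfrac12y^2,\qquad \tilde\varphi_i=\varphi_i+P .$$

**Membership in the class.** We have $\tau\le1$, and $\gamma_j/\tau\le1$ for $j\le k$. The chain rule gives

$$\|D^lP\|_\infty\le C\eta\,\tau^{s+1-l}\qquad(0\le l\le r+2).$$

The derivatives of orders up to $\max\{2,r+1\}$ are thus bounded by $C\eta$. Between two points at distance $\delta$, the derivative $D^{r+1}P$ changes by at most

$$C\eta\min\{2\tau^\alpha,\tau^{\alpha-1}\delta\}\le2C\eta\,\delta^\alpha .$$

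Choose $\eta=\eta(s)$ so that $\|\nabla P\|_\infty$ and $\|\nabla^2P\|_\infty$ are at most $\mu_0/4$. Both averages are then $\mu_s$-strongly convex, with $\mu_s=\mu_0/2$. The first has minimizer $x^*=(z^*,0)$. The second has a minimizer $\tilde x^*$ with $\|\tilde x^*-x^*\|\le\|\nabla P(x^*)\|/\mu_s\le\frac12$. Both minimizers are therefore within distance $1$ of $x_0$, and both problems lie in $\mathcal F_s(\mu_s,L_s)$ for some $L_s\ge1$ depending only on $s$.

**Identical trajectories.** On the plane $y=0$ we have $P=0$, $\nabla_zP=0$, and

$$\partial_yP(z,0)=\eta\,\tau^{s-k}\,\zeta(z)\,\chi\big(\Gamma(z)/\tau\big)\prod_{l=1}^k\big(\gamma_l-\Gamma(z)\big).\tag{8}$$

Let $z\in M_{\gamma_j}$. If $z\notin\operatorname{supp}\zeta$, then (8) vanishes. Otherwise $\Gamma(z)=\gamma_j$. For $j\le k$, the product then vanishes. For $j>k$, we have $\gamma_j\ge\tau$, so the factor $\chi$ vanishes.

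Thus $P$ and $\nabla P$ vanish on $M_{\gamma_j}\times\{0\}$. This set contains $x_0$ and is invariant under all steps of size $\gamma_j$ for the first problem. Induction on the step number proves the first assertion.

**Different solutions.** At $x^*$, the gradient of the second average equals $\nabla P(x^*)$. By (8), its norm is $\eta\tau^{s-k}\gamma_1\cdots\gamma_k=\eta\Pi_s$. This gradient is $L_s$-Lipschitz and vanishes at $\tilde x^*$. Hence $\|x^*-\tilde x^*\|\ge\eta\Pi_s/L_s$, and we take $c_s=\eta/(2L_s)$.

For each value of its seed, a scheme makes the same choices and observations on both problems. So $\mathbb E\hat x_K$ is the same vector on both, and the triangle inequality completes the proof. ∎

*Proof of Remark 1.* The construction does not require distinct step sizes. List each one $l+1$ times. Either all copies of $\gamma_j$ occur in the product, or $\gamma_j\ge\tau$ and $\chi$ vanishes to infinite order at $\gamma_j/\tau$. Because $P$ also has a factor $y$, its derivatives through order $l+1$ vanish on $M_{\gamma_j}\times\{0\}$. The additional observations therefore agree. ∎

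### D.2 Proofs of Theorem 4.3 and Proposition 4.6

For Theorem 4.3, start from $(z_0,0)$ and take

$$F_i(z,y)=\big(\nabla f_i(z),\ y-\zeta(z)\,h(\Gamma(z))\big).$$

The function $\zeta\cdot(h\circ\Gamma)$ has $C^s$ norm and Lipschitz constant at most $C\eta$. For small $\eta$, the average operator is therefore $\mu_0/2$-strongly monotone, with zero $(z^*,0)$, and Assumption 2.2 holds. For $t\ge1/\gamma$, Lemma 4.2 gives $z_t\in M'_\gamma$. Hence

$$y_{t+1}-h(\gamma)=(1-\gamma)\big(y_t-h(\gamma)\big),$$

and $y_t\to h(\gamma)$. ∎

For Proposition 4.6, let $T(z,y)$ be the projection of $y$ onto $[-\eta|\Gamma(z)|,\eta|\Gamma(z)|]$, and take

$$F_i(z,y)=\big(\nabla f_i(z),\ y-T(z,y)\big).$$

These operators are Lipschitz, and $|T(z,y)|\le C\eta\|z-z^*\|$. For small $\eta$, Assumption 2.1 therefore holds at $(z^*,0)$.

The sets $M'_\gamma\times\{y\}$ with $|y|\le\eta\gamma$ are disjoint and compact. They are invariant, because $T(z,y)=y$ on them. The epoch maps are continuous, so each set carries an invariant law by the Krylov–Bogolyubov theorem. ∎

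### D.3 Proof of Proposition 4.4

Let $h\in C^s$ be compactly supported and $1$-Lipschitz, with $h(0)=0$ and $|h'(t)|\le C|t|^{l-1}$ for $t\ne0$, where $l\ge1$. For $\sigma=\pm1$, define

$$F_\sigma(u,y)=\big(u+\sigma,\ y-h(\sigma u)\big).$$

The average is $\frac12$-strongly monotone, with zero $(0,0)$.

Consider a run with step size $\gamma$. An epoch in the order $(-\sigma,\sigma)$ sends $u$ first to $u'=(1-\gamma)u+\gamma\sigma$ and then to $(1-\gamma)^2u-\gamma^2\sigma$, up to centered Gaussian terms of variance $O(\gamma^4)$. Apart from a vanishing initial term, the epoch-level value of $u$ is thus a sum of independent centered sub-Gaussian variables. Their total variance proxy is

$$O(\gamma^4)\sum_{j\ge0}(1-\gamma)^{4j}=O(\gamma^3).$$

In the limit of many epochs, the two arguments of $h$ are therefore $-\sigma u=O(\gamma^{3/2})$ and $\sigma u'=\gamma+O(\gamma^{3/2})$, in every $L^p$ with $p<\infty$. Taking means in the linear recursion for $y$, and using the bound on $h'$, gives

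$$\lim_K\mathbb Ey_K=\frac{(1-\gamma)\,\mathbb Eh(-\sigma u)+\mathbb Eh(\sigma u')}{2-\gamma}=\tfrac12h(\gamma)+O(\gamma^{l+1/2}).$$

It remains to choose $l\le\min\{m,s\}$ and $h$ so that $\sum_jw_jh(a_j\gamma)$ is not $o(\gamma^l)$.

*Case $m\le s$.* The matrix $(a_j^l)_{1\le l,j\le m}$ is invertible and $w\neq0$. Hence $\sum_jw_ja_j^l\ne0$ for some $l\in\{1,\dots,m\}$. Take $h(t)=\eta t^l$ near zero, with a smooth cutoff and small $\eta$.

*Case $m>s$.* Distinct exponentials are linearly independent, so $Z=\sum_jw_ja_j^{s+\mathrm i\theta}\ne0$ for some real $\theta\ne0$. Take $l=s$ and $h(t)=\eta|t|^s\cos(\theta\log|t|)$ near zero, again with a cutoff. This function is in $C^s$, because its $j$-th derivative is $O(|t|^{s-j})$ for every $j$. For small $\gamma$,

$$\sum_jw_jh(a_j\gamma)=\eta\,\gamma^s\operatorname{Re}(Z\gamma^{\mathrm i\theta}),$$

which is not $o(\gamma^s)$. ∎

## E Proofs of the Upper Bounds

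Translate so that $x^*=0$. Constants now depend only on $(n,d,s,\mu,L)$, and $\bar\gamma$ is decreased finitely many times.

### E.1 The epoch map

For a permutation $\omega$, write the epoch map as

$$H_\omega(x,\gamma)=x-\gamma G_\omega(x,\gamma),$$

where $G_\omega$ is the sum of the $n$ oracle values used in the epoch. For $0\le\gamma\le1$, the inner iterates stay within $C\gamma(1+\|x\|)$ of $x$. Thus

$$\|G_\omega(x,\gamma)-nF(x)\|\le C_1\gamma(1+\|x\|).$$

Assumption 2.1 gives $\|x-\gamma nF(x)\|^2\le(1-2\gamma n\mu+\gamma^2n^2L^2)\|x\|^2$. With $c=n\mu/2$ and $\gamma\le\bar\gamma$, it follows that

$$\|H_\omega(x,\gamma)\|\le(1-c\gamma)\|x\|+C_1\gamma^2 .\tag{9}$$

Let $R=2C_1/c$. By (9), the ball $\|x\|\le R\gamma$ is invariant. Every run enters it within a number of epochs that does not depend on the permutations. This holds for all $s\ge1$.

### E.2 Proof of Theorem 4.5

**Step 1: the invariant law.** Since $s>1$, we have $r\ge1$, and $A=DF(0)$ exists. Assumption 2.1 implies $\langle Ax,x\rangle\ge\mu\|x\|^2$.

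The map $G_\omega$ is built from finitely many compositions of $C^s$ maps. It therefore has bounded $C^s$ norm on $\{\|x\|\le1,\ |\gamma|\le1\}$. Also $G_\omega(0,0)=0$ and $D_xG_\omega(0,0)=nA$. By Hölder continuity of $D_xG_\omega$,

$$\|I-\gamma D_xG_\omega(x,\gamma)\|\le1-c\gamma\qquad(\|x\|\le R\gamma,\ \gamma\le\bar\gamma).\tag{10}$$

The backward compositions $X_K(\gamma)=H_{\omega_1}\circ\dots\circ H_{\omega_K}(0)$ consequently converge to a limit $X(\gamma)$ with $\|X(\gamma)\|\le R\gamma$. Its law is invariant. By (9) and (10), every run converges to this law in distribution, and its mean converges to $b(\gamma)=\mathbb EX(\gamma)$. In particular, the invariant law is unique.

**Step 2: pathwise regularity on each scale.** Fix $\tau\in(0,\bar\gamma]$. We claim that

$$\big\|t\mapsto X(\tau t)/\tau\big\|_{C^s[1/2,1]}\le C,\tag{11}$$

uniformly in $\tau$ and in the permutations.

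The function $X_K(\tau t)/\tau$ arises from $Y\equiv0$ by $K$ updates of the form

$$Y^+(t)=Y(t)-\tau\,g(Y(t),t),\qquad g(y,t)=t\,G_\omega(\tau y,\tau t)/\tau .$$

Throughout, $\|Y(t)\|\le Rt$. Since $G_\omega(0,0)=0$, the $C^s$ norm of $g$ on $\{\|y\|\le R\}\times[\frac12,1]$ is bounded independently of $\tau$. For $1\le j\le r$, differentiation gives

$$(Y^+)^{(j)}=\big(I-\tau D_yg(Y,t)\big)Y^{(j)}-\tau\,Q_j .\tag{12}$$

Here $Q_j$ is a polynomial in $Y',\dots,Y^{(j-1)}$ and in derivatives of $g$ of order at most $j$, evaluated at $(Y(t),t)$. By (10), the matrix in (12) has norm at most $1-c\tau/2$.

Suppose the derivatives of order below $j$ are bounded uniformly over all updates. Then

$$\|(Y^+)^{(j)}\|_\infty\le(1-c\tau/2)\|Y^{(j)}\|_\infty+C\tau ,$$

so the $j$-th derivative is uniformly bounded too. By induction, this holds for every $j\le r$.

In particular, $Y,\dots,Y^{(r-1)}$ are uniformly Lipschitz. Hence $Q_r$ and $D_yg(Y,\cdot)$ have bounded $\alpha$-Hölder seminorms. Applying (12) with $j=r$ gives

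$$[(Y^+)^{(r)}]_\alpha\le(1-c\tau/2)[Y^{(r)}]_\alpha+C\tau .$$

This bounds the $C^s$ norms uniformly in $K$. The Arzelà–Ascoli theorem passes the bound to the limit and proves (11).

**Step 3: a finite system of moment equations.** For a monomial $\phi$ on $\mathbb R^d$ of degree between $1$ and $r$, define

$$\Lambda_\phi(x,\gamma)=\mathbb E_\omega\int_0^1\big\langle\nabla\phi\big(x-\theta\gamma G_\omega(x,\gamma)\big),\,G_\omega(x,\gamma)\big\rangle\,d\theta .$$

This function has bounded $C^s$ norm near $(0,0)$. Since $\gamma\Lambda_\phi=\phi-\mathbb E_\omega[\phi\circ H_\omega]$, stationarity gives $\mathbb E\Lambda_\phi(X(\gamma),\gamma)=0$.

Split $\Lambda_\phi$ into its Taylor polynomial of total degree $r$ at $(0,0)$ and a remainder $e_\phi$. Let $\mathbf m(\gamma)=(\mathbb E\phi(X(\gamma)))_\phi$. The stationarity equations become

$$B(\gamma)\mathbf m(\gamma)+\mathbf a(\gamma)+\mathbf e(\gamma)=0,\qquad \mathbf e(\gamma)=\big(\mathbb Ee_\phi(X(\gamma),\gamma)\big)_\phi,\tag{13}$$

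where $B$ and $\mathbf a$ are polynomials in $\gamma$ with bounded coefficients.

We have $\Lambda_\phi(x,0)=n\langle\nabla\phi(x),F(x)\rangle$ and $F(0)=0$. Hence $B(0)$ is block triangular when monomials are ordered by degree. Its degree-$j$ block represents $\phi\mapsto n\langle\nabla\phi,Ax\rangle$ on homogeneous polynomials of degree $j$.

Triangularizing $A$ over $\mathbb C$ shows that the eigenvalues of this block are sums of $j$ eigenvalues of $nA$. Their real parts are at least $n\mu$. Thus $|\det B(0)|$ is bounded below, and $B(\gamma)^{-1}$ has bounded $C^s$ norm on $[0,\bar\gamma]$.

**Step 4: the remainder is $C^s$ up to zero.** Taylor's theorem gives

$$\|D^je_\phi(x,\gamma)\|\le C(\|x\|+|\gamma|)^{s-j}\quad(0\le j\le r),\qquad [D^re_\phi]_\alpha\le C .$$

Therefore $(y,t)\mapsto\tau^{-s}e_\phi(\tau y,\tau t)$ has uniformly bounded $C^s$ norm on $\{\|y\|\le R\}\times[\frac12,1]$. Composing with (11) and taking expectations yields

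$$\|t\mapsto\mathbf e(\tau t)\|_{C^s[1/2,1]}\le C\tau^s .$$

Rescaling, we obtain $\|\mathbf e^{(j)}(\gamma)\|\le C\gamma^{s-j}$ for $0\le j\le r$, and

$$\|\mathbf e^{(r)}(\gamma)-\mathbf e^{(r)}(\gamma')\|\le C(\gamma-\gamma')^\alpha\qquad(\gamma/2\le\gamma'\le\gamma).$$

For $\gamma'<\gamma/2$, the last inequality follows from $\|\mathbf e^{(r)}(\gamma)\|\le C\gamma^\alpha$. Thus $\mathbf e$, extended by $\mathbf e(0)=0$, has bounded $C^s[0,\bar\gamma]$ norm.

By (13), the same is true of $\mathbf m$. Its degree-one entries form $b$, and $b(\gamma)\to0$ as $\gamma\to0$ because $\|X(\gamma)\|\le R\gamma$. ∎

### E.3 Proof of Theorem 4.7

If $s=1$, then $N=1$ and $\Pi_1=\gamma_1$. Both upper bounds follow from (9).

Let $s>1$. The weights in (1) evaluate at zero the polynomial that interpolates $b$ at $\gamma_1,\dots,\gamma_N$. In terms of divided differences,

$$b(0)-\sum_{j=1}^Nw_jb(\gamma_j)=(-1)^N\gamma_1\cdots\gamma_N\;b[0,\gamma_1,\dots,\gamma_N].$$

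We apply the mean value theorem for divided differences to each coordinate, together with Theorem 4.5. If $N\le r$, the last factor is bounded by $C$. If $N=r+1$, then

$$b[0,\gamma_1,\dots,\gamma_{r+1}]=\frac{b[\gamma_1,\dots,\gamma_{r+1}]-b[0,\gamma_1,\dots,\gamma_r]}{\gamma_{r+1}} .$$

Each coordinate of the numerator is a difference of two values of $b^{(r)}/r!$ on $[0,\gamma_{r+1}]$. The quotient therefore has norm at most $C\gamma_{r+1}^{\alpha-1}$. In both cases the error is at most $C\Pi_s$.

Taking the uniform law on permutations gives the bias bound for $\mathrm{RR}_1$. Taking a point mass gives a fixed cyclic order. The runs are then deterministic and converge to $b(\gamma_j)$, which gives the MSE bound.

For the lower bound, use the two problems of Theorem 4.1, adding $\frac12\|x'\|^2$ to every component in any extra coordinates $x'$. For each $K$, one of the two problems has mean error at least $c_s\Pi_s$. One of them does so for infinitely many $K$, so its bias is at least $c_s\Pi_s$. Finally, $\mathrm{bias}\le\sqrt{\mathrm{MSE}}$ by Jensen's inequality. ∎
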